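# Clustering with Missing Entries below the ℓ₀ Fusion Threshold: The Minimax Sampling Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Poddar and Jacob proposed an $\ell_0$ fusion problem for clustering $N$ incomplete points, and analyzed it for data with coherence $\mu_0$ and size-to-separation ratio $\kappa<1$. We determine how many entries this model requires. Suppose that $\mu_0\ge3\kappa^2/2$, the clusters have equal sizes, the numbers of clusters and features are $N^{o(1)}$, and the number of features grows faster than $\log N$. Then the threshold for exact recovery, over all estimators, is $\frac{2\mu_0-\kappa^2}{2-\kappa^2}\log N$ observed entries per point, and a polynomial-time algorithm attains it. The $\ell_0$ problem needs at least $\frac{\mu_0-\kappa^2}{1-\kappa^2}\log N$, which can be larger by an arbitrary factor. The underlying guarantee is non-asymptotic and allows an unknown, polynomially large number of clusters of unequal sizes.

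## 1. Introduction

Clustering methods group points by comparing their features. In surveys, recommender systems and gene expression studies, only a small part of each feature vector may be recorded. It is then important to know how many entries must be observed before the groups can be identified, and whether this can be done efficiently.

Poddar and Jacob [1, 2] posed this question for arbitrary point sets that satisfy separation, size and coherence conditions. Starting from sum-of-norms clustering [3], they introduced a combinatorial $\ell_0$ fusion problem and stated a bound on its failure probability. Their analysis compares pairs of points on commonly observed features, and it does not cover the relaxation that they use for computation. Versions of $k$-means for incomplete data are studied in [4, 5]. For Gaussian mixtures, Even [6] recently located the statistical sampling threshold up to logarithmic factors using a combinatorial estimator, and gave evidence of a computational gap when there are many clusters. To our knowledge, the optimal sampling rate for the model of [1] has not been determined.

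In this paper, we find that rate, including its constant, and attain it in polynomial time. It is strictly below the rate needed by $\ell_0$ fusion, so no sharper analysis of that problem can reach it. The fusion constraints react only to differences that exceed the cluster size, although smaller differences also carry information. Our algorithm first labels most points without error. It then uses these labels to learn linear rules that exploit the smaller differences.

Several tools come from earlier work. Obtaining a detector from a minimax theorem and the Hellinger affinity follows Goldenshluger, Juditsky and Nemirovski [7]. The stability of support vectors is classical; see [8]. Estimating high-order moments through nested projections is due to Li and Liu [9] and was developed in [10, 11]. A related truncation without a rank assumption appears in [12]. We also use eigenvalue thresholding [13] and the splitting of observations into rounds, as in [14]. The main new ingredients are the affinity inequality (6), which produces the constant, and a method that extracts error-free cluster cores when the variation inside clusters is arbitrary.

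## 2. Clustering beyond the ℓ₀ fusion penalty

### 2.1 Background

Fixed points $x_1,\dots,x_N\in\mathbb R^P$ are partitioned into $K\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_K$, each with at least $M$ points. Each entry $x_{if}$ is observed independently with probability $p_0$. *Exact recovery* means returning this partition. With $\mathbf S_i$ selecting the observed entries of $x_i$, the estimator of [1] solves

$$\min_{\{u_i\}}\ \#\{(i,j):u_i\ne u_j\}\quad\text{subject to}\quad\|\mathbf S_i(x_i-u_i)\|_\infty\le\epsilon/2\ \text{ for all }i.\tag{1}$$

The main theorem of [1] states that, for equal cluster sizes, (1) fails with probability less than a quantity $\eta_0$. For $K=2$,
$$\eta_0=\sum_{i=1}^{M-1}\beta_0^{i(M-i)}\binom Mi^2,$$
where $\beta_0<1$ bounds the probability that two points from different clusters can share a centre.

This bound needs a correction, since it multiplies probabilities of pair events that are dependent. For fixed $P$ and $0<p_0<1$, we have $\eta_0\to0$ as $M\to\infty$, although some point is entirely unobserved with probability tending to one. A union bound over pairs gives $N^2\beta_0$ instead. That bound is small only when $p_0P$ is at least of order $\mu_0\sqrt{P\log N}/(1-\kappa^2)$.

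### 2.2 Central Assumptions

We use the assumptions of [1], with $\epsilon$ read as an upper bound.

- **A.1 (Cluster separation).** $\|x_i-x_j\|_2\ge\delta>0$ for points in different clusters.
- **A.2 (Cluster size).** $\|x_i-x_j\|_\infty\le\epsilon$ for points in the same cluster.
- **A.3 (Feature concentration).** $P\|x_i-x_j\|_\infty^2\le\mu_0\|x_i-x_j\|_2^2$ for points in different clusters, where $1\le\mu_0\le P$.

Throughout, $\kappa=\epsilon\sqrt P/\delta<1$. No distribution is assumed for the points.

### 2.3 Theoretical Guarantees

The algorithm of Section 3 divides the observations into two independent rounds with rates $p_1+p_2\le p_0$, and uses a tolerance $\gamma\in(0,1)$. Its guarantees involve the following quantities.

- The exponent associated with (1), and the corresponding number of features:
$$h_0=\frac{1-\kappa^2}{\mu_0-\kappa^2},\qquad s=\lceil h_0P\rceil.$$
- The exponents of our upper and lower bounds:
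$$h=1-\frac{\mu_0-1}{\min\{\mu_0-\kappa^2/2,\ 2(\mu_0-\kappa^2)\}},\qquad h_*=\frac{2-\kappa^2}{2\mu_0-\kappa^2}.$$
We have $h=h_*$ if $\mu_0\ge3\kappa^2/2$. In all cases $h\ge1/(2\mu_0)$, and $h>h_0$ whenever $\kappa>0$ and $\mu_0>1$.
- The size parameters $\Lambda=\frac NM\cdot\frac Ps$ and $L=\log(NP)$. For equal cluster sizes, $\Lambda\le K/h_0$.
- A bound on the probability that the first round misses a given point: $\nu=(1-p_1)^{4s/5}$.
- The requirement on the first round, where $C_0$ is a sufficiently large absolute constant:
$$p_1s\ge C_0\log\Lambda,\qquad Mp_1^2s\ge\Lambda^{C_0}L^3.\tag{2}$$

Put $\sigma=\delta\sqrt{\mu_0/P}$ and $\omega=\gamma(1-\kappa^2)\sigma/16$, and round each entry to $\bar x_{if}=\omega\lfloor x_{if}/\omega\rfloor$. Let $z_i$ be the indicator vector of the pairs $(f,\bar x_{if})$ for which entry $f$ of point $i$ is seen in the second round. All proofs are in the appendices.

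**Lemma 2.1.** *For any two clusters $\mathcal C_k,\mathcal C_l$, put $b_i=1$ on $\mathcal C_k$ and $b_i=-1$ on $\mathcal C_l$. There is a vector $\psi$, depending only on the complete data, such that every $i\in\mathcal C_k\cup\mathcal C_l$ satisfies*
$$\Pr\big(b_i\langle\psi,z_i\rangle\le0\big)\le e^{-(h-\gamma)p_2P}.$$

One linear rule therefore serves all points of the two clusters, including atypical ones. The next lemma supplies the labels needed to learn such a rule.

**Lemma 2.2.** *Assume (2). There is a random set $U$, determined by the first round, with $\Pr(i\in U)\le\nu$ for every $i$ and with the following property. With probability at least $1-1/N$, Steps 1 and 2 of the algorithm return exactly $K$ sets which, suitably ordered, satisfy*
$$\mathcal C_k\setminus U\subseteq\widehat{\mathcal C}_k\subseteq\mathcal C_k .$$

Together, the lemmas give our main result.

**Theorem 2.3.** *Assume A.1–A.3, $\kappa<1$ and (2). The algorithm runs in time polynomial in $N$ and $P$, and achieves exact recovery with probability at least $1-\eta$, where*
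$$\eta=NKe^{-(h-\gamma)p_2P}+\frac{18K^2P}{\gamma(1-\kappa^2)}\,\nu+\frac1N .$$

The factor multiplying $\nu$ does not contain $N$. When $KP$ is small compared with $N$, almost all observations can thus be spent on the second round. The resulting rate is optimal.

**Theorem 2.4.** *Fix $\kappa<1$, $\mu_0\ge1$ and $c>0$. Consider clusters of equal size, with $N\to\infty$, $KP=N^{o(1)}$, $P/\log N\to\infty$ and $p_0=c\log N/P$.*

*(a) If $c>1/h$, the algorithm succeeds with probability $1-o(1)$, uniformly over all datasets satisfying A.1–A.3.*

*(b) If $c<1/h_*$, every estimator has success probability $o(1)$ on some such dataset.*

*(c) If $c<1/h_0$, there is such a dataset on which, with probability $1-o(1)$, no minimizer of (1) gives the true partition.*

*In particular, for $\mu_0\ge3\kappa^2/2$ the minimax threshold for exact recovery is*
$$p_0=\frac{2\mu_0-\kappa^2}{2-\kappa^2}\cdot\frac{\log N}{P}.$$

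When $P$ is large, one may prefer to skip the second round. In this special case the algorithm can be compared with (1) on each individual dataset.

**Theorem 2.5.** *Let the clusters have equal size, take $p_1=p_0$, and assume (2). The probability that a minimizer of (1) gives the true partition while the algorithm fails is at most $N(1-p_0)^{3s/2}+1/N$.*

## 3. A polynomial-time algorithm

The algorithm is given $\delta,\epsilon,\mu_0,M$ and $p_0$, but not $K$. Running time is counted in real arithmetic, with elementary functions and eigendecompositions treated as exact. We say that feature $f$ *separates* $i$ and $j$ if $|x_{if}-x_{jf}|>\epsilon$. By A.2, this happens only for points in different clusters.

**Step 0 (Splitting).** Define $q\ge p_1/2$ by $(1-q)^2=1-p_1$. Form independent Bernoulli masks $\Omega^1,\Omega^2,\Omega^3$ with rates $q,q,p_2$ inside the observed set. To do so, thin the observations to rate $1-(1-p_1)(1-p_2)\le p_0$. Then give each remaining entry three membership bits from the product law, conditioned on their not all being zero. The first round is $\Omega=\Omega^1\cup\Omega^2$ and the second is $\Omega^3$. A subscript $i$ denotes the features seen for point $i$.

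**Step 1 (Candidates).** From $\Omega^1$, compute the affinity matrix $w\in[0,B]^{N\times N}$ of Appendix D. The *candidates* are the sets $\{j:w_{ij}>x\}$, for $i\le N$ and $x\ge0$, that have at least $m=M/(1000B)$ elements. There are at most $N^2$ of them.

**Step 2 (Cores).** For a point $i$ and a candidate $S$, let
$$D(i,S)=\#\{(j,f):\ j\in S,\ f\in\Omega_i\cap\Omega^2_j,\ f\text{ separates }i\text{ and }j\}.$$
The *acceptance set* of $S$ consists of all $i$ with $|\Omega_i|\le6p_1P$ and $D(i,S)\le qp_1s|S|/512$. Keep the acceptance sets with more than $M/2$ points, and link two of them if they share more than $M/4$ points. Let $V_k$ be the union of the sets in the $k$th connected component. The *core* $\widehat{\mathcal C}_k$ consists of the points that lie in $V_k$ and in no other $V_l$.

**Step 3 (Conflicts).** Points $i,j$ *conflict* if a feature in $\Omega_i\cap\Omega_j$ separates them. If an unlabelled point conflicts with some member of every core except one, assign it to that remaining cluster.

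**Step 4 (Linear rules).** For each pair $k<l$, solve the convex quadratic program
$$\min\|\psi\|_2^2\quad\text{subject to}\quad\langle\psi,z_i\rangle\ge1\ \ (i\in\widehat{\mathcal C}_k),\qquad\langle\psi,z_i\rangle\le-1\ \ (i\in\widehat{\mathcal C}_l).\tag{3}$$
The sign of $\langle\psi,z_i\rangle$ decides between $k$ and $l$. Assign each unlabelled point to the cluster that wins all its comparisons, if there is one. An infeasible program gives no decision.

## 4. Results

### 4.1 Study of Theoretical Guarantees

The table lists the number of observed entries per point, divided by $\log N$, in the setting of Theorem 2.4. Its first row uses the parameters of a simulation in [1].

| $\mu_0$ | $\kappa$ | Necessary for (1): $1/h_0$ | Optimal, attained here: $1/h$ |
|---|---|---|---|
| 2.3 | 0.39 | 2.53 | 2.41 |
| 2.3 | 0.90 | 7.84 | 3.18 |
| 2.3 | 0.99 | 66.3 | 3.55 |
| 2.3 | $\to1$ | $\to\infty$ | $\to3.60$ |

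Theorem 2.3 also covers polynomially many clusters and features. Fix $\kappa$ and $\mu_0$, take equal sizes, and let $K,P\le N^a$ with $0<a<1/(C_0+2)$. Choose $\gamma=ah$, $p_1s=(2C_0+5)a\log N$ and $(h-\gamma)p_2P=(1+2a)\log N$. Then (2) holds for large $N$ and $\eta\to0$. Hence $(1+O(a))h^{-1}\log N$ entries per point suffice.

### 4.2 Scope of the Guarantees

The exact constant remains open when $K$ or $P$ is a power of $N$. It also remains open when $1<\mu_0<3\kappa^2/2$, where our two bounds differ by a factor of at most two. We have not optimized $C_0$, and we make no claim about small datasets.

A condition like the second one in (2) appears to be needed for efficient recovery. For noiseless random centres with $P\ge K^2$ and $K$ at least polylogarithmic, [6] proves low-degree hardness when $p_0^2P$ is below $\min\{1,K/M\}$ by a polylogarithmic factor.

## 5. Conclusion

We determined the minimax sampling threshold for the model of Poddar and Jacob when there are many points per cluster and $\mu_0\ge3\kappa^2/2$. The threshold stays bounded as $\kappa\to1$, whereas the requirement of $\ell_0$ fusion diverges. It is attained in polynomial time, without knowledge of the number of clusters.

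## Appendix A. Preliminaries

Let $y=x_i-x_j$ for points in different clusters. By A.1 and A.3, entry $f$ of the vector $\delta y/\|y\|_2$ has magnitude at most $\min\{|y_f|,\sigma\}$. Hence
$$\frac1P\sum_f\min\{y_f^2/\sigma^2,1\}\ge\frac1{\mu_0}.\tag{4}$$
Note that $\epsilon^2/\sigma^2=\kappa^2/\mu_0<1$. If $n$ features separate $i$ and $j$, then (4) gives $n\mu_0+(P-n)\kappa^2\ge P$. So *at least $s$ features separate any two points from different clusters*.

Also $s\le\lceil P/\mu_0\rceil\le2P/\mu_0$. Therefore $\Lambda$ is at least each of $2$, $K$, $N/M$, $P/s$ and $\mu_0$.

A variable confined to an interval of length $\epsilon$ has variance at most $\epsilon^2/4$. Thus every nonempty subset $S$ of one cluster satisfies
$$\frac1{|S|^2}\sum_{i,j\in S}\frac{\|x_i-x_j\|_2^2}{2P\sigma^2}\le\frac1{4\mu_0}.\tag{5}$$

We use the following standard inequalities.

- *Chernoff.* Let $X$ be a sum of independent indicators with mean $\mu$. For $a\ge\mu$, $\Pr(X\ge a)\le(e\mu/a)^a$, which is at most $2^{-a}$ if $a\ge6\mu$. If $\mu\le a/2$, then $\Pr(X\ge a)\le e^{-a/6}$. If $\mu\ge2a$, then $\Pr(X\le a)\le e^{-a/6}$. For $x\le p$, $\Pr(\mathrm{Bin}(s,p)\le xs)\le e^{-s\,\mathrm{KL}(x\|p)}$.
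- *McDiarmid.* A function of $n$ independent variables, each of which can change it by at most $c$, deviates from its mean by $x$ in a given direction with probability at most $e^{-2x^2/(nc^2)}$.
- *Matrix Bernstein* [15]. Independent centred symmetric $d\times d$ matrices with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le V$ satisfy $\Pr(\|\sum X_i\|\ge x)\le2d\exp(-x^2/(2V+2Rx/3))$.

We write $\mathrm{poly}(\Lambda)$ for a quantity bounded by $\Lambda^c$, where $c$ is absolute and independent of $C_0$. The constant $C_0$ is chosen last. An event is *negligible* if its probability is at most $(NP)^{-10}$. Appendices C–E discard fewer than $20N^3$ negligible events, of total probability at most $1/N$.

## Appendix B. Proof of Lemma 2.1

Rescale so that $\sigma=1$. Put $\chi(y)=(1-y^2)_+$ and $\lambda(\Delta)=\min\{1-\Delta^2/2,\ 2-2\Delta^2\}$.

**An affinity inequality.** Let $X,Y$ be independent, with finitely supported laws $F,G$ whose supports each have diameter at most $\Delta$. Let $u=\sum_x\sqrt{F(x)G(x)}$. We claim that
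$$\mathbb E\,\chi(X-Y)\ge\lambda(\Delta)\,u.\tag{6}$$

This is trivial if $\Delta>1$ or $u=0$. Otherwise, let $O$ be the intersection of the supports. If either variable lies in $O$, then $|X-Y|\le\Delta$. Hence
$$\chi(X-Y)\ge(1-\Delta^2)\,\mathbf 1\{X\in O\text{ or }Y\in O\}+\big(\Delta^2-(X-Y)^2\big)\,\mathbf 1\{X,Y\in O\}.$$
Put $v=\sqrt{F(O)G(O)}$, so that $u\le v\le1$ by Cauchy–Schwarz. The first event has probability
$$F(O)+G(O)-F(O)G(O)\ge2v-v^2\ge2u-u^2.$$
For the second term, put $r(x)=\sqrt{F(x)G(x)}$ and symmetrize, using $F(x)G(y)+F(y)G(x)\ge2r(x)r(y)$. Its expectation is then at least
$$\sum_{x,y\in O}r(x)r(y)\big(\Delta^2-(x-y)^2\big)\ge u^2\Delta^2/2,$$
because the law $r/u$ has variance at most $\Delta^2/4$. Adding the two bounds gives
$$\mathbb E\,\chi(X-Y)\ge u\big[(1-u)(2-2\Delta^2)+u(1-\Delta^2/2)\big],$$
which proves (6).

**Application to two clusters.** Take any probability distributions on $\mathcal C_k$ and on $\mathcal C_l$. Let $u_f$ be the affinity $u$ of the two induced laws of the rounded feature $f$. These laws have supports of diameter at most $\epsilon+\omega$, and $\lambda(\epsilon+\omega)\ge\lambda(\epsilon)-6\omega$. Rounding changes a difference by at most $\omega$, and $\chi$ is 2-Lipschitz. So (4) and (6) yield
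$$\lambda(\epsilon)\,\frac1P\sum_fu_f\le1-\frac1{\mu_0}+8\omega .$$
Since $(1-1/\mu_0)/\lambda(\epsilon)=1-h$ and $\lambda(\epsilon)\ge1-\kappa^2$, we obtain
$$\frac1P\sum_fu_f\le1-h+\gamma/2.\tag{7}$$

**The linear rule.** Define $\Phi_i(\psi)=P^{-1}\sum_f\exp(-b_i\psi(f,\bar x_{if}))$. Let $\pi$ be a distribution on $\mathcal C_k\cup\mathcal C_l$, with mass $\theta$ on $\mathcal C_k$. We minimize over each coordinate of $\psi$ separately, using $\inf_x(ae^{-x}+be^x)=2\sqrt{ab}$ for $a,b\ge0$. This gives
$$\inf_\psi\sum_i\pi_i\Phi_i(\psi)=2\sqrt{\theta(1-\theta)}\,\frac1P\sum_fu_f\le1-h+\gamma/2,$$
where (7) is applied to the two conditional distributions of $\pi$. For $\theta\in\{0,1\}$ the infimum is zero.

The sum is continuous, convex in $\psi$ and linear in $\pi$, and $\pi$ ranges over a compact simplex. Sion's minimax theorem [16] therefore allows us to exchange $\max_\pi$ and $\inf_\psi$. So some $\psi$ has $\Phi_i(\psi)\le1-h+\gamma$ for all $i$. Finally,
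$$\Pr(b_i\langle\psi,z_i\rangle\le0)\le\mathbb Ee^{-b_i\langle\psi,z_i\rangle}=\prod_f\big(1-p_2+p_2e^{-b_i\psi(f,\bar x_{if})}\big)\le e^{p_2P(\Phi_i(\psi)-1)}.\qquad\blacksquare$$

## Appendix C. Estimation of moment tensors

Let $g(y)=e^{-y^2/(2\sigma^2)}$. This kernel is positive definite, so there are unit vectors $\phi(x)$ with $\langle\phi(x),\phi(x')\rangle=g(x-x')$. With $e_f$ the standard basis of $\mathbb R^P$, define
$$v_i=P^{-1/2}\sum_fe_f\otimes\phi(x_{if}),\qquad T_a=\frac1N\sum_iv_i^{\otimes a}.$$
The $v_i$ are unit vectors. We work in the span of the vectors $e_f\otimes\phi(x_{if})$, which has dimension at most $NP$. Tensors carry the Euclidean norm and matrices the operator norm.

A *probe* of point $i$ is $\sqrt P\,e_f\otimes\phi(x_{if})$, with $f$ uniform. It has norm $\sqrt P$ and mean $v_i$, and its second moment matrix is an orthogonal projection. Hence any tensor product $X$ of independent probes satisfies
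$$\mathbb EXX^\top\preceq I.\tag{8}$$

Fix an integer $t\ge1$, and call $i$ *eligible* if $|\Omega_i^1|\ge5t$. An eligible point supplies $5t$ independent probes, as follows. Draw $5t$ independent uniform features, and map their distinct values into $\Omega^1_i$ by a uniformly random injection. Given its size, $\Omega_i^1$ is a uniform subset, so the images are again independent and uniform. We use $4t$ of the probes for training and reserve the other $t$.

**Lemma C.1.** *Let $n=2t$ and $0<\tau<1$. Suppose that the probability $\pi_0$ of being eligible is at least $3/4$, and that $N\ge cPLn^2\tau^{-5}$ for a large absolute constant $c$. From the training probes one can compute implicit tensors $\widehat T_t,\widehat T_{2t}$ such that, outside negligible events,*
$$\|\widehat T_a-T_a\|\le2\sqrt{n\tau}\qquad(a=t,2t).$$
*Computing them, and their inner products with products of probes, takes polynomial time.*

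*Proof.* **Folds.** Assign each eligible point independently and uniformly to one of the folds $I_1,\dots,I_{n+1}$, and put $\bar N=\pi_0N/(n+1)$. The quantity $\|\bar N^{-1}\sum_{i\in I_a}v_i^{\otimes b}-T_b\|$ has mean at most $\bar N^{-1/2}$, and one point changes it by at most $1/\bar N$. By McDiarmid's inequality it is at most $\tau/4$ for all folds and all $0\le b\le2n$, outside negligible events. The case $b=0$ gives $|I_a|\le2\bar N$. Condition on such folds.

**Nested projections.** Starting from $Q_0=1$, we construct matrices $Q_a$ that act on tensors of order $a$ and have at most $1/\tau$ orthonormal rows. Given $Q_{a-1}$, let
$$\Sigma_a=\frac1N\sum_iv_i^{\otimes a}(v_i^{\otimes a})^\top,\qquad A_a=(Q_{a-1}\otimes I)\Sigma_a(Q_{a-1}\otimes I)^\top .$$
The matrix $A_a$ is positive semidefinite with trace at most one.

For $i\in I_a$, apply $Q_{a-1}$ to a product of $a-1$ probes, and replace the result by zero if its norm exceeds $16\tau^{-3/2}$. By (8), its mean squared norm before truncation is at most $1/\tau$, so truncation has probability at most $\tau^2/256$. By (8) and Cauchy–Schwarz, truncation changes the mean by at most $\tau/16$.

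Tensor the result with one more probe to get $\xi_i$, and form an independent copy $\xi_i'$. Set
$$\widehat A_a=\frac1{\bar N}\sum_{i\in I_a}\tfrac12\big(\xi_i\xi_i'^\top+\xi_i'\xi_i^\top\big).$$
Given the earlier folds, the mean of $\widehat A_a$ is within $\tau/2$ of $A_a$, since the choice of fold and the truncation each contribute at most $\tau/4$.

Put $R=256P\tau^{-3}$. We have $\|\xi_i\|^2\le R$ and $\mathbb E\xi_i\xi_i^\top\preceq I$. Each summand therefore has norm at most $R$. Its expected square is at most $RI$, by the inequality $(Y+Y^\top)^2\preceq2(YY^\top+Y^\top Y)$. Matrix Bernstein gives
$$\Pr(\|\widehat A_a-A_a\|>\tau)\le(2NP/\tau)\exp(-c'\bar N\tau^5/P)$$
for an absolute $c'>0$, and this is negligible.

Let the rows of $W_a$ be orthonormal eigenvectors of $\widehat A_a$ for its eigenvalues above $2\tau$, and put $Q_a=W_a(Q_{a-1}\otimes I)$. By Weyl's inequality and the trace bound, there are at most $1/\tau$ rows. The compression of $A_a$ to their orthogonal complement has norm at most $3\tau$.

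**Projection error.** Put $\Pi_a=Q_a^\top Q_a$ and $E_b=\Pi_{b-1}\otimes I-\Pi_b$. We have just shown that $\|E_b\Sigma_bE_b\|\le3\tau$. Moreover, $I-\Pi_a=\sum_{b=1}^aE_b\otimes I$ is a sum of mutually orthogonal projections.

Viewed as a matrix, $(E_b\otimes I)T_a$ equals $XY^\top$, where $X$ has columns $N^{-1/2}E_bv_i^{\otimes b}$ and $Y$ has columns $N^{-1/2}v_i^{\otimes(a-b)}$. Here $\|X\|^2\le3\tau$ and $\|Y\|_F=1$. Consequently $\|(I-\Pi_a)T_a\|^2\le3a\tau$.

**Final estimate.** For $a\in\{t,2t\}$ and each $i\in I_{n+1}$, apply $Q_a$ to a product of $a$ probes and truncate as before. Let $\hat c_a$ be the sum of these vectors divided by $\bar N$. Its mean is within $\tau/4+\tau/8$ of $Q_aT_a$. Its distance from its mean has expectation at most $\sqrt{2/(\tau\bar N)}$, and one point changes this distance by at most $32\tau^{-3/2}/\bar N$.

By McDiarmid's inequality, $\|\hat c_a-Q_aT_a\|\le\tau$ outside a negligible event. Thus $\widehat T_a=Q_a^\top\hat c_a$ has squared error at most $3a\tau+\tau^2\le4n\tau$.

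Only the $W_a$ and $\hat c_a$ are stored, and $Q_a$ is applied to a product through its recursion. All computations take place in the span of the observed probes, whose Gram matrix is known. $\blacksquare$

## Appendix D. The affinity matrix

Put $\rho=10^{-4}/\Lambda$ and
$$Z_k(w)=\sum_{i\in\mathcal C_k}\Big(\sum_{j\in\mathcal C_k}w_{ij}-\frac1\rho\sum_{j\notin\mathcal C_k}w_{ij}\Big).$$

**Lemma D.1.** *Under (2), one can compute from $\Omega^1$, in polynomial time, a matrix $w\in[0,B]^{N\times N}$ with $B=\mathrm{poly}(\Lambda)$ such that, outside negligible events, $Z_k(w)\ge|\mathcal C_k|^2/1000$ for all $k$.*

*Proof.* Let $G_{ij}=\langle v_i,v_j\rangle$. By convexity, $g(y)\le1-(1-e^{-1/2})\min\{y^2/\sigma^2,1\}$. So (4) gives
$$G_{ij}\le1-0.39/\mu_0\quad\text{for points in different clusters.}\tag{9}$$
We distinguish two cases, using an absolute constant $C_1$ that is fixed in the first.

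**Case 1: $qP\ge\Lambda^{C_1}L$.** Let $(X_f)_{ij}=g(x_{if}-x_{jf})/(q^2P)$ if $i\ne j$ and $f\in\Omega_i^1\cap\Omega_j^1$, and let it be zero otherwise. The $X_f$ are independent, and $\widehat G=I+\sum_fX_f$ has mean $G$. Let $n_f$ count the points $i$ with $f\in\Omega_i^1$. Bounding row sums gives
$$\|X_f\|\le\frac{n_f}{q^2P},\qquad\Big\|\sum_f\mathbb EX_f^2\Big\|\le\frac N{q^2P}+\frac{N^2}{qP}.$$
The event $n_f>6Nq+20L$ has probability at most $2^{-20L}$. Setting $X_f$ to zero on this event, for every $f$, changes $\widehat G$ only on a negligible event. It changes the mean by at most $N2^{-20L}/q^2\le N/P$. Matrix Bernstein now gives, outside negligible events,
$$\frac{\|\widehat G-G\|}N=O\left(\sqrt{\frac L{qP}}+\sqrt{\frac{L^2}{Nq^2P}}\right).$$
For large $C_1$ and $C_0$, this is at most $\tau=(\rho/(100\Lambda^3))^2$.

Obtain $\widetilde G$ from $\widehat G$ by setting to zero all eigenvalues that are at most $2\tau N$. Since $G\succeq0$, we have $\|\widetilde G-G\|\le3\tau N$. Each retained eigenvalue is at most twice the corresponding eigenvalue of $G$, and $\operatorname{tr}G=N$. So $\widetilde G-G$ has nuclear norm at most $3N$, and therefore Frobenius norm at most $3\sqrt\tau N$.

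Let $w_{ij}$ be $\mu_0(\widetilde G_{ij}-1)+0.39$ clipped to $[0,1]$, and take $B=1$. If $G$ were used in place of $\widetilde G$, the entries between clusters would vanish by (9). The entries inside each cluster would average at least $0.14$, by (5) and $e^{-x}\ge1-x$. Hence
$$Z_k(w)\ge0.14|\mathcal C_k|^2-3\mu_0\sqrt\tau N^2/\rho\ge0.11|\mathcal C_k|^2 .$$

**Case 2: $qP<\Lambda^{C_1}L$.** Now (2) gives $M\ge\Lambda^{C_0-2C_1}PL/4$. Choose
$$t=\lceil20\mu_0\log(10^4\Lambda^2/\rho)\rceil,\qquad d_0=\frac{e^{-t/(3\mu_0)}}{2\Lambda},\qquad B=d_0^{-2}.$$
Both $t$ and $B$ are $\mathrm{poly}(\Lambda)$. Since $qP\ge C_0\mu_0(\log\Lambda)/4$, each point is eligible with probability at least $3/4$. Outside negligible events, at least half of each cluster is eligible.

For large $C_0$, Lemma C.1 applies with any prescribed $\tau=1/\mathrm{poly}(\Lambda)$. Condition on eligibility and on the training, assuming that these conclusions hold.

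For eligible $i$, let $X_i$ be the product of its $t$ reserved probes, and put $H_{il}=\langle X_i,v_l^{\otimes t}\rangle$. This is a product of $t$ independent values of $g$, so $0<H_{il}\le1$ and $\mathbb EH_{il}=G_{il}^t$. For eligible $i,j$, define
$$d_i=\langle T_t,X_i\rangle=\frac1N\sum_lH_{il},\qquad J_{ij}=\langle T_{2t},X_i\otimes X_j\rangle=\frac1N\sum_lH_{il}H_{jl},$$
$$w^\circ_{ij}=\frac{J_{ij}}{(d_i+d_0)(d_j+d_0)}.$$
The algorithm computes $w_{ij}$ by the same formula from $\widehat T_t$ and $\widehat T_{2t}$, after clipping the estimates of $d_i,d_j,J_{ij}$ to $[0,1]$. Entries involving an ineligible point are zero in both matrices.

*Different clusters.* Let $i,j$ be eligible points in different clusters. Every $l$ lies outside the cluster of $i$ or outside that of $j$. By (9) and the independence of $X_i$ and $X_j$, the indices $l$ outside the cluster of $j$ contribute at most
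$$\frac{e^{-0.39t/\mu_0}}{d_0}\,\mathbb E\frac{d_i}{d_i+d_0}$$
to $\mathbb Ew^\circ_{ij}$. The other indices are treated symmetrically. Thus
$$\mathbb Ew_{ij}^\circ\le4\Lambda e^{-t/(20\mu_0)}\le4\cdot10^{-4}\rho/\Lambda .$$

*One cluster.* Let $S$ be the eligible part of $\mathcal C_k$, and put $Y_i=-|S|^{-1}\sum_{l\in S}\log H_{il}\ge0$. Jensen's inequality gives $d_i\ge e^{-Y_i}/(2\Lambda)$. By (5), the average of $\mathbb EY_i$ over $S$ is at most $t/(4\mu_0)$. By Markov's inequality, the expected number of $i\in S$ with $Y_i\le t/(3\mu_0)$, and hence with $d_i\ge d_0$, is at least $|S|/4$. Also, by Cauchy–Schwarz,
$$\sum_{i,j\in S}w_{ij}^\circ=\frac1N\sum_l\Big(\sum_{i\in S}\frac{H_{il}}{d_i+d_0}\Big)^2\ge\Big(\sum_{i\in S}\frac{d_i}{d_i+d_0}\Big)^2 .$$
The expectation of this sum is therefore at least $(|S|/8)^2\ge|\mathcal C_k|^2/256$. As $N\le\Lambda|\mathcal C_k|$, the two estimates give $\mathbb EZ_k(w^\circ)\ge0.0035|\mathcal C_k|^2$.

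*Estimation error.* For $i\ne j$, (8) and Lemma C.1 bound the expected error in each of $d_i,d_j,J_{ij}$ by $2\sqrt{2t\tau}$. Hence $\mathbb E|w_{ij}-w^\circ_{ij}|\le6d_0^{-3}\sqrt{2t\tau}$. Each diagonal error is at most $B$. Taking $\tau=1/\mathrm{poly}(\Lambda)$ small enough, and then $C_0$ large enough, we get $\mathbb EZ_k(w)\ge0.002|\mathcal C_k|^2$.

Changing one $X_i$ changes $Z_k(w)$ by at most $2NB/\rho$. By McDiarmid's inequality, the claimed bound fails with probability at most $\exp(-N/\mathrm{poly}(\Lambda))$, which is negligible. $\blacksquare$

## Appendix E. Proof of Lemma 2.2

**Every cluster has a nearly pure candidate.** By Lemma D.1, some row $i\in\mathcal C_k$ contributes at least $M/1000$ to $Z_k(w)$. With $S_x=\{j:w_{ij}>x\}$, that contribution equals
$$\int_0^B\big(|S_x\cap\mathcal C_k|-\rho^{-1}|S_x\setminus\mathcal C_k|\big)\,dx .$$
The integrand is therefore at least $m$ for some $x$. This gives a candidate $S$ with $|S\setminus\mathcal C_k|\le\rho|S|$, which we call a *seed* of $\mathcal C_k$.

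**The exceptional set.** Put $\alpha=p_1s/64$, and let $c_{ij}$ count the features in $\Omega_i$ that separate $i$ and $j$. For points in different clusters, $c_{ij}$ stochastically dominates $\mathrm{Bin}(s,p_1)$. With $\zeta=1/64$, the inequalities $(1-x)\log(1-x)\ge-x$ and $p_1\le-\log(1-p_1)$ give
$$\mathrm{KL}(\zeta p_1\|p_1)\ge\Big(1-2\zeta-\zeta\log\frac1\zeta\Big)\log\frac1{1-p_1}\ge0.9\log\frac1{1-p_1}.$$
So $\Pr(c_{ij}<\alpha)\le(1-p_1)^{0.9s}$.

Call $i$ *clear* if at most $m/4$ points $j$ outside its cluster have $c_{ij}<\alpha$. Call it *heavy* if $|\Omega_i|>6p_1P$. Both properties depend only on $\Omega_i$. By the Markov and Chernoff inequalities,
$$\Pr(i\text{ is not clear})\le\frac{4N}m(1-p_1)^{0.9s},\qquad\Pr(i\text{ is heavy})\le(1-p_1)^{2s}.$$
For the second bound, heavy points can exist only if $p_1<1/6$, and then $2^{-6p_1P}\le(1-p_1)^{2s}$.

Let $U$ consist of the points that are heavy or not clear. Since $N/m=\mathrm{poly}(\Lambda)$, condition (2) gives $\Pr(i\in U)\le\nu$. These events are independent, so
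$$\Pr(|U|\ge M/10)\le(10e\Lambda\nu)^{M/10}\le e^{-Mp_1s/20},$$
which is negligible.

**The acceptance test.** Fix $i$, and condition on $\Omega^1$, the randomness of Step 1 and $\Omega_i^2$. For each candidate $S$, the score $D(i,S)$ is then binomial with mean $q\sum_{j\in S}c_{ij}$. The acceptance threshold is $q\alpha|S|/8$.

- If $i$ is clear and at least half of $S$ lies outside its cluster, the mean is at least $q\alpha(|S|/2-m/4)\ge q\alpha|S|/4$.
- If $i$ is not heavy and $S$ is a seed of its cluster, the mean is at most $6q\rho p_1P|S|\le q\alpha|S|/16$.

The threshold is at least $Mp_1^2s/\mathrm{poly}(\Lambda)$. By Chernoff's inequality and (2), $i$ is rejected in the first situation and accepted in the second, outside at most $N^3$ negligible events in total.

**The cores.** Every point outside $U$ that is accepted by $S$ belongs to a cluster holding a strict majority of $S$. So each retained acceptance set lies in $\mathcal C_k\cup U$ for a unique $k$, which we call its type. Sets of different types share fewer than $M/10$ points and are not linked.

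The acceptance set of a seed of $\mathcal C_k$ contains all points of $\mathcal C_k$ that are not heavy. It is retained, and it shares more than $M/2-M/10>M/4$ points with every retained set of type $k$. The connected components therefore correspond exactly to the clusters.

Heavy points lie in no $V_k$. Every other point lies in the set $V_k$ of its own cluster, and points outside $U$ lie in no other. Hence $\mathcal C_k\setminus U\subseteq\widehat{\mathcal C}_k\subseteq\mathcal C_k$. $\blacksquare$

## Appendix F. Proofs of the theorems

**Proof of Theorem 2.3.** For each pair $k<l$, consider the ideal version of (3), in which the true clusters replace the cores. By Lemma 2.1 and rescaling of $\psi$, all ideal programs are feasible except with probability $NKe^{-(h-\gamma)p_2P}$.

A cluster takes at most $\epsilon/\omega+2$ rounded values in each feature. So the vectors $z_i$ of two clusters span a space of dimension at most
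$$d=\frac{36P}{\gamma(1-\kappa^2)}.$$
By the Karush–Kuhn–Tucker conditions, the unique solution of a feasible ideal program is a nonnegative combination of vectors $b_iz_i$ whose constraints are active. By Carathéodory's theorem for cones, at most $d$ of them are needed. Choose such an index set $R_{kl}$ by a fixed rule. The same optimality conditions show that deleting constraints outside $R_{kl}$ does not change the solution.

The sets $R_{kl}$ depend only on $\Omega^3$, and are thus independent of $U$. The probability that one of them meets $U$ is at most $\binom K2d\nu$.

Suppose that none does, and that the conclusion of Lemma 2.2 holds. Each program (3) then consists of ideal constraints and includes those in $R_{kl}$. Its solution is the ideal one, which classifies every point of $\mathcal C_k\cup\mathcal C_l$ correctly. Step 3 makes no error, since the cores are pure, and Step 4 labels all remaining points correctly. The three failure probabilities sum to at most $\eta$.

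Step 1 takes polynomial time by Lemma D.1. Steps 2 and 3 are counting operations on polynomially many sets. Step 4 solves polynomially many convex quadratic programs with coefficients in $\{0,\pm1\}$ and at most $NP$ variables. $\blacksquare$

The remaining proofs use a simple observation.

**Observation.** *Suppose that the clusters have equal size, and that some point $i$ has no commonly observed separating feature with any point of another cluster $\mathcal C_l$. Then no minimizer of (1) gives the true partition.*

Indeed, in each feature the observed values of $\mathcal C_l\cup\{i\}$ span at most $\epsilon$, so these points can share a centre. Moving $i$ to $\mathcal C_l$ lowers the cost by at least $(M+1)^2+(M-1)^2-2M^2=2$.

**Proof of Theorem 2.4.** (a) Write $c=c_1+c_2$ with $c_1>0$ and $c_2>1/h$. Put $p_j=c_j\log N/P$, and fix $\gamma$ with $(h-\gamma)c_2>1$. Then $\Lambda=N^{o(1)}$, $p_1s\ge c_1h_0\log N$ and $Mp_1^2s=N^{1-o(1)}$. So (2) holds for large $N$, and every term of $\eta$ tends to zero.

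(b) Fix $\theta>0$ with $c(h_*+\theta)<1$, and call the first $s_*=\min\{P,\lceil(h_*+\theta)P\rceil\}$ features *special*. Divide the first $2M$ points uniformly at random into clusters $\mathcal C_1,\mathcal C_2$ of size $M$. On special features, give these clusters the values $0$ and $\sigma$, respectively. Draw all their other entries independently and uniformly from $\{0,\epsilon\}$.

Place the remaining clusters at widely separated multiples of the all-ones vector. If $\mu_0>1$, pairs involving these clusters satisfy A.1 and A.3 once they are far enough away. If $\mu_0=1$, all features are special and all points are multiples of the all-ones vector, so the same holds.

A difference $y$ between points of $\mathcal C_1$ and $\mathcal C_2$ has $\|y\|_\infty=\sigma$. It therefore satisfies A.1 and A.3 as soon as $\|y\|_2\ge\delta$. This is automatic if $s_*=P$. Otherwise, $\|y\|_2^2$ is distributed as $s_*\sigma^2+\epsilon^2\,\mathrm{Bin}(P-s_*,1/2)$. The identity
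$$h_*\sigma^2+(1-h_*)\epsilon^2/2=\delta^2/P$$
shows that its mean is at least $\delta^2+\theta P\sigma^2/2$. By McDiarmid's inequality, the dataset violates A.1–A.3 with probability at most $M^2e^{-\theta^2P/2}=o(1)$.

Call a point of $\mathcal C_1\cup\mathcal C_2$ *blind* if none of its special features is observed. The numbers $n_1,n_2$ of blind points in the two clusters are binomial with mean
$$M(1-p_0)^{s_*}\ge N^{1-c(h_*+\theta)-o(1)},$$
so they tend to infinity in probability. Given the observations and all other labels, the labels of the blind points are uniform over $\binom{n_1+n_2}{n_1}$ arrangements. At most two arrangements give the same partition. Every estimator thus has average success probability $o(1)$, and hence success probability $o(1)$ on some valid dataset.

(c) Place $\mathcal C_1$ at the origin, and $\mathcal C_2$ at the vector with $s$ entries equal to $\sigma$ and all others equal to $\epsilon$. Place the remaining clusters as in (b). The assumptions hold because $s\sigma^2+(P-s)\epsilon^2\ge\delta^2$. Only $s$ features separate $\mathcal C_1$ from $\mathcal C_2$. Since $M(1-p_0)^s=N^{1-ch_0-o(1)}\to\infty$, some point of $\mathcal C_1$ misses all of them with probability $1-o(1)$. The observation then applies. $\blacksquare$

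**Proof of Theorem 2.5.** Here $\Omega$ is the whole observed set. Suppose that a minimizer of (1) is correct, that the conclusion of Lemma 2.2 holds, and that no point is heavy. By the observation, every point conflicts with some point of each other cluster. If Step 3 leaves a point $i$ unlabelled, then $i$ is not clear. Moreover, for some other cluster $\mathcal C_l$, it conflicts with a point of $\mathcal C_l$ but with no clear point of $\mathcal C_l$.

Fix $i$ and $l$, and condition on $\Omega_i$. For $j\in\mathcal C_l$, let $a_j$ be the probability that $j$ conflicts with $i$ and is clear. Let $a_j'$ be the probability that it conflicts with $i$ and is not clear.

Conflicting with $i$ and being clear are both increasing events in $\Omega_j$. By Harris's inequality [17], increasing events under a product measure are positively correlated. So $a_j'\le\nu(a_j+a_j')$, and $a_j'\le2\nu a_j$ because $\nu\le1/2$. By independence over $j$, the event described for $\mathcal C_l$ has conditional probability at most
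$$\sum_ja_j'\prod_{r\ne j}(1-a_r)\le2\nu\sum_ja_j\prod_{r\ne j}(1-a_r)\le2\nu,$$
since the last sum is the probability of exactly one conflict with a clear point.

Point $i$ fails to be clear with probability at most $\nu$. Summing over $i$ and $l$, the total probability is at most
$$\frac1N+N(1-p_0)^{2s}+2NK\nu^2\le\frac1N+N(1-p_0)^{3s/2},$$
where the last step uses $K\le\Lambda$ and (2). $\blacksquare$
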